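# Correct variable selection by the unpenalized likelihood for the exponential Hawkes process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi maximum likelihood estimator of an exponential Hawkes process can return coefficients that are exactly zero, so it selects a graph without any penalty. We determine how often this graph is the true one when the decay rates are estimated freely. For every stable network observed up to time $T$, the probability is $T^{-\kappa+o(1)}$, where $\kappa$ is given by persistence exponents of Gaussian processes with a hyperbolic secant covariance. If a node lacks exactly one incoming edge, that edge is estimated as zero with probability $T^{-3/8+o(1)}$, whatever the rest of the network is. For $d$ independent Poisson processes, $\kappa=3d(3d+1)/32$.

## 1 Introduction

The Hawkes process [15] models events that raise the rate of later events. In its exponential version, an event of type $j$ adds $\alpha_{ij}e^{-\beta_{ij}u}$ to the intensity of type $i$ after a lag $u$. When all $\alpha_{ij}$ are positive, the quasi maximum likelihood estimator (QMLE) has the regular asymptotic theory, see [19] and [6]. In a sparse network, an absent edge puts $\alpha_{ij}$ on the boundary and turns $\beta_{ij}$ into a nuisance parameter with no true value.

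Goda [13] studied variable selection in this situation by a penalized three-step method, the P-O estimator. In the simulations there, the unpenalized QMLE already finds about half of the zeros. Remark 5.3 of [13] attributes this proportion to local asymptotic normality, and notes that constrained maximum likelihood has hardly been studied as a selection method. We therefore ask:

*With what probability does the QMLE itself select the true graph?*

Previous studies cover identified decay rates. In [7], Poisson and self-exciting processes were compared for a known kernel shape. In [18], the boundary limit law of the multivariate estimator was derived for repeated observations with a nonsingular Fisher information. It gives mass $1/2$ to zero for a single absent edge. That paper leaves the maximization over an unidentified decay rate to further study, and [4] also records the lack of theory at $\alpha_{ij}=0$. For a nuisance parameter in a compact set, the general methods of [8] and [1] lead to suprema of Gaussian processes. For mixtures, [14] showed that a non-compact set changes the answer. These results concern probabilities of order one and do not give the rate that we seek.

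We find the exponent for every stable network, for unrestricted decay rates and for every search range $[T^{-a},T^b]$. The score of an absent edge must keep its sign for all values of the nuisance parameter. As a function of $\log\beta$, it is close to the Gaussian process that governs the real zeros of random polynomials [9]. The persistence exponent of that process is $3/16$, as found in [20] and [12]. Three ranges of $\beta$ contribute in different ways, and they are separated at $T^{-1/2}$ and $1$. We also show that the value $1/2$ already fails for the global maximizer on a fixed compact range.

Since the event has polynomially small probability, weak convergence is not enough. The proof uses a Gaussian approximation with relative error, a change of measure for nearly simultaneous events, and a control of the global maximizer on a non-compact parameter space.

Section 2 defines the model and the exponent. Section 3 states the Gaussian approximation. The main theorem is in Section 4, and Section 5 gives examples. All proofs are in Appendix A.

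## 2 Exponential Hawkes process and persistence exponent

### 2.1 Multivariate exponential Hawkes process

We use the unmarked model of Section 5.1 in [13]. Let $N=(N^1,\dots,N^d)$ have intensity $\lambda^i_t=\lambda^i_t(\vartheta^*)$, where $\vartheta=(\mu,\alpha,\beta)$ and
$$
\lambda^i_t(\vartheta)=\mu_i+\sum_{j=1}^d\alpha_{ij}\mathcal E^j_t(\beta_{ij}),\qquad 
\mathcal E^j_t(\beta)=\int_{[0,t)}e^{-\beta(t-s)}N^j(ds).
$$
We set $\mathcal E^j_t=0$ for $t\le0$ and $dM^i_t=dN^i_t-\lambda^i_t\,dt$.

**Assumption 2.1.** We have $\mu_i^*>0$, $\alpha^*_{ij}\ge0$ and $\beta^*_{ij}>0$, and $\Phi=(\alpha^*_{ij}/\beta^*_{ij})_{ij}$ has spectral radius below $1$.

The mean rates and the long-run covariance matrix are
$$
m=(I-\Phi)^{-1}\mu^*,\qquad \Sigma=(I-\Phi)^{-1}\operatorname{diag}(m)(I-\Phi^\top)^{-1}.
$$
Let $K_i=\{j:\alpha^*_{ij}=0\}$, $k_i=\#K_i$ and $\Sigma_{K_i}=(\Sigma_{jk})_{j,k\in K_i}$.

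For $a,b\in(0,\infty]$, let $B_T=[T^{-a},T^b]\cap[0,\infty)$. Thus $a=b=\infty$ means that the decay rates are unrestricted. The QMLE $(\tilde\mu,\tilde\alpha,\tilde\beta)$ is any measurable maximizer of
$$
\sum_{i=1}^d l^i_T(\vartheta),\qquad l^i_T(\vartheta)=\int_0^T\log\lambda^i_t(\vartheta)\,dN^i_t-\int_0^T\lambda^i_t(\vartheta)\,dt,
$$
over $\mu_i\ge0$, $\alpha_{ij}\ge0$ and $\beta_{ij}\in B_T$. The rows are maximized separately. Optimizing over a common factor in $(\mu_i,\alpha_{i\cdot})$ gives
$$
\int_0^T\lambda^i_t(\vartheta)\,dt=N^i_T. \tag{2.1}
$$
Under (2.1), $\alpha_{ij}=O(1+\beta_{ij})$ whenever $N^j_T>0$, so a term with $\beta_{ij}\to\infty$ vanishes at all event times. Hence a maximizer exists almost surely.

### 2.2 Persistence exponent

Let $R$ be a $k\times k$ positive semidefinite matrix with non-negative entries and positive diagonal. Let $Z^R$ be the centered stationary Gaussian process with
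$$
E[Z^R_j(u)Z^R_{j'}(v)]=R_{jj'}\operatorname{sech}\frac{u-v}2 .
$$
For $k=1$, put $p(\ell)=P[\max_{[0,\ell]}Z^R\le0]$.

By [12, Section 3.1], the power series with independent standard Gaussian coefficients has no root in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to a positive constant times $\epsilon^{3/8}$. After normalization and the substitution $x=\tanh(u/2)$, this reads
$$
p(\ell)\sim c_0e^{-3\ell/16},\qquad \ell\to\infty. \tag{2.2}
$$

**Proposition 2.2.**

(i) There is a number $\chi(R)$ such that, whenever $\eta_\ell\to0$,
$$
P\Big[\max_j\max_{[0,\ell]}Z^R_j\le\eta_\ell\Big]=e^{-\chi(R)\ell+o(\ell)}.
$$

(ii) $\chi(R)$ is a continuous function of the correlation matrix of $R$, and $3/16\le\chi(R)\le 3k/16$. The lower bound is attained when $R$ has rank one, and the upper bound when $R$ is diagonal.

For scalar processes, continuity results of this type are in [10].

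## 3 Gaussian approximation with relative error

We write $L=\log T$. A quantity is *negligible* if it is $O(T^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $Y\prec y$ or $Y=O_\prec(y)$ if $|Y|\le L^Cy$ w.o.p. for some $C$. The positive constants $c,C$ may change from line to line.

In this section, $N^1,\dots,N^d$ are any counting processes with intensities and without common jumps, on a stochastic basis that may depend on $T$.

**Theorem 3.1.** Let $X=\sum_i\int H^i\,dM^i$, where the $H^i$ are locally bounded, predictable and $\mathbb R^n$-valued, with $n\le L^C$. Let $G\sim N(0,V)$ with $V$ deterministic and $\|V\|\le L^C$. Suppose that w.o.p.
$$
\sup_{i,\,t\le T}|H^i_t|\le T^{-c},\qquad \|\langle X\rangle_T-V\|\le T^{-c}.
$$
Then, uniformly in $x\in\mathbb R$ and up to negligible additive terms,
$$
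(1-o(1))P[\max G\le x-1/L]\le P[\max X_T\le x]\le(1+o(1))P[\max G\le x+1/L],
$$
where the maxima are over coordinates.

The proof completes the martingale by a Gaussian vector carrying the unused covariance, as in [3] and [5]. We bound the error multiplicatively.

## 4 Application to the QMLE

Let $\mathcal R^i_T$ be the event $\{j:\tilde\alpha_{ij}=0\}=K_i$, on which the incoming edges of node $i$ are selected correctly. Put $\kappa_i(a,b)=0$ if $k_i=0$, and otherwise
$$
\kappa_i(a,b)=\frac3{16}\Big(a\wedge1-\frac12\Big)_+ +\Big(a\wedge\frac12\Big)\chi(\Sigma_{K_i})+\frac{3k_i}{16}(b\wedge1).
$$

**Theorem 4.1.** Under Assumption 2.1, for all $a,b\in(0,\infty]$ and $\mathcal I\subset\{1,\dots,d\}$,
$$
P\Big[\bigcap_{i\in\mathcal I}\mathcal R^i_T\Big]=T^{-\sum_{i\in\mathcal I}\kappa_i(a,b)+o(1)} .
$$
In particular, the following hold for unrestricted decay rates.

(i) The QMLE selects the true graph with probability $T^{-\kappa+o(1)}$, where
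$$
\kappa=\sum_{i:\,k_i\ge1}\Big(\frac3{32}+\frac12\chi(\Sigma_{K_i})+\frac{3k_i}{16}\Big).
$$

(ii) If $K_i=\{j\}$, then $P[\tilde\alpha_{ij}=0]=T^{-3/8+o(1)}$.

**Remark 4.2.** The three terms come from three ranges of the nuisance parameter.

- For $T^{-1}<\beta<T^{-1/2}$, the variation of $\mathcal E^j_t(\beta)$ is dominated by the start-up curve $m_j(1-e^{-\beta t})/\beta$. Its shape does not depend on $j$, so a row pays only once.
- For $T^{-1/2}<\beta<1$, the scores see the long-run fluctuations of the sources, which are correlated through $\Sigma$.
- For $1<\beta<T$, they count close pairs of events, and different sources become independent.

The link between selection and the score is as follows. Fix $i$, and let $\theta=(\mu_i,(\alpha_{ik},\beta_{ik})_{k\notin K_i})$ be the parameter of the true submodel. By Lemma A.2, its likelihood has w.o.p. a unique critical point $\bar\theta$ within distance $T^{-1/10}$ of $\theta^*$. With $\bar\lambda^i=\lambda^i(\bar\theta)$, define pathwise
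$$
S^i_\phi[f]=\int_0^Tf_t\Big\{\frac{1-\phi_t}{\bar\lambda^i_t}\,dN^i_t-dt\Big\}.
$$
We call $\phi$ *admissible* if $\sup|\phi|\le T^{-3/5}$ and $\int_0^T\phi\,dN^i/\bar\lambda^i=0$. It need not be adapted. The likelihood equation for $\mu_i$ gives $S^i_\phi[1]=0$ for admissible $\phi$.

**Proposition 4.3.** The following two implications hold w.o.p.

(i) If $\mathcal R^i_T$ occurs, then $S^i_0[\mathcal E^j(\beta)]\le0$ for all $j\in K_i$ and $\beta\in B_T$.

(ii) If $S^i_\phi[\mathcal E^j(\beta)]<0$ for all $j\in K_i$, $\beta\in B_T$ and admissible $\phi$, then $\mathcal R^i_T$ occurs.

Moreover, w.o.p. $\tilde\alpha_{ik}>0$ for all $k\notin K_i$.

This is an analogue of the gradient criterion for mixtures in [17]. The function $\phi$ compensates for the lack of concavity in the decay rates of the edges that are present.

## 5 Examples

### 5.1 Poisson data

Let $\alpha^*=0$. Then $\Sigma$ is diagonal, and for unrestricted decay rates
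$$
P[\tilde\alpha=0]=T^{-3d(3d+1)/32+o(1)}.
$$
On a compact range, as assumed in [13], there is a positive limit.

**Proposition 5.1.** Let $\alpha^*=0$, and replace $B_T$ by a fixed interval $[\beta_-,\beta_+]\subset(0,\infty)$. Then $P[\tilde\alpha=0]\to p(\log(\beta_+/\beta_-))^{d^2}$.

**Remark 5.2.** For $d=1$, this limit is $1/2$ only if $\beta_-=\beta_+$. The frequencies in [13] were computed by a local optimizer. At $\alpha=0$ the likelihood is flat in $\beta$, so such a method can stop at any $\beta$ with a negative score. This may explain frequencies near $1/2$, but we have not tested it numerically.

### 5.2 Networks with several absent sources

The three-dimensional example of [13] has $K_1=\{1,3\}$, $K_2=\emptyset$ and $K_3=\{1,2\}$. For unrestricted decay rates, its exponent is
$$
\kappa=\frac{15}{16}+\frac{\chi(\Sigma_{K_1})+\chi(\Sigma_{K_3})}2\in\Big[\frac98,\frac{21}{16}\Big].
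$$
We have no closed form for $\chi$ in general. The next result shows that the graph alone does not determine the exponent.

**Proposition 5.3.** Let $\Phi$ be irreducible and $k_i\ge2$, and replace $\alpha^*$ by $t\alpha^*$. Then $\kappa_i(\infty,\infty)$ is continuous in $t$ on the stable range. It tends to $3(3k_i+1)/32$ as $t\downarrow0$, and to the smaller value $3(k_i+1)/16$ as $t$ approaches criticality.

## Appendix A Proofs

### A.1 Proofs of Section 2

We use three facts on a centered Gaussian family $G=(G_x)$.

**[G1]** Let $Y$ be centered and jointly Gaussian with $G$, and let $h_x=\operatorname{Cov}(G_x,Y)$. For any measurable $A$,
$$
\Big|\sqrt{-\log P[G+h\in A]}-\sqrt{-\log P[G\in A]}\Big|\le\sqrt{\operatorname{Var}Y/2}.
$$
This follows from the Cameron–Martin formula and Hölder's inequality. See [2] for its use in persistence problems.

**[G2]** Suppose that the indices are divided into cells labelled by integers, and that covariances between cells $n$ and $n'$ are $O(e^{-|n-n'|/2})$. Let $W_n=\sup|G_x|$ over cell $n$, and $W=(\sum W_n^2)^{1/2}$ over finitely many cells. Then $P[W>EW+t]\le e^{-ct^2}$. This is the Borell–TIS inequality, since $W$ is a supremum of Gaussian variables of bounded variance.

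**[G3]** Two centered Gaussian vectors of dimension at most $L^C$, whose covariances differ entrywise by $O(e^{-c\sqrt L})$, can be coupled within distance $1/L$ w.o.p. This follows from $\|V^{1/2}-V'^{1/2}\|\le\|V-V'\|^{1/2}$.

*Proof of Proposition 2.2.* We may assume that $R$ is a correlation matrix. At level zero, Slepian's inequality makes the probability supermultiplicative in $\ell$, so $\chi(R)$ exists. The bounds follow from (2.2), by keeping one coordinate and by Slepian's comparison with independent coordinates. The cases of equality are immediate.

For $y_n\ge0$, the variable $Y=C\sum_{n,j}y_nZ^R_j(n)$ has variance $O(|y|^2)$. Its covariance with each $Z^R_j(u)$, $u\in[n-1,n]$, is at least $y_n$. By [G1], moving the level on these intervals from $0$ to $y_n$, or to $-y_n$, changes $\sqrt{-\log P}$ by $O(|y|)$. This proves (i).

For continuity, let $\|R^{1/2}-R'^{1/2}\|\le\zeta^2$, and realize the two processes as $R^{1/2}Z^I$ and $R'^{1/2}Z^I$. Put $W_n=\max_{[n-1,n]}|Z^I|$. By [G2], $\sum_{n\le\ell}W_n^2\le C\ell$ outside an event of probability $e^{-k\ell}$. The integers $q_n=\lfloor\zeta W_n\rfloor$ then satisfy $\sum q_n^2\le C\zeta^2\ell$, which leaves $e^{o_\zeta(1)\ell}$ possible vectors, where $o_\zeta(1)\to0$ as $\zeta\to0$.

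For one of these vectors, $Z^{R'}$ stays below $\zeta(q_n+1)$ on every $[n-1,n]$ with probability at least $e^{-(\chi(R)+o_\zeta(1))\ell}$. Moving the level back to zero gives $\chi(R')\le\chi(R)+o_\zeta(1)$. The argument is symmetric in $R$ and $R'$. ∎

### A.2 Proofs of Section 3

*Proof of Theorem 3.1.* Let $c$ be the constant in the hypothesis and $\sigma=T^{-c/4}$. Replace $H^i$ by $H^i1_{\{|H^i|\le T^{-c}\}}$, and stop $X$ when $V+\sigma^2I-\langle X\rangle_t$ ceases to be positive definite. W.o.p. this changes nothing. Now $V_t=V+2\sigma^2I-\langle X\rangle_t\succeq\sigma^2I$.

For a Borel set $A$, put
$$
u(y,W)=P[y+N(0,W)\in A]+e^{-L^2/4}.
$$
Its $q$-th derivative in a direction $h$ is $|W^{-1/2}h|^q$ times the expectation, over the event in this formula, of the $q$-th Hermite polynomial of a standard normal variable. Splitting according to whether that variable exceeds $L$ in modulus gives
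$$
|\partial_h^qu|\le C(L|h|/\sigma)^q\,u,\qquad q=1,3,\quad W\succeq\sigma^2I.
$$
For $|h|\le T^{-c}$, the case $q=1$ gives $u(y+sh,W)\le2u(y,W)$ for $s\in[0,1]$.

Apply Itô's formula to $U_t=u(X_t,V_t)$. By the heat equation, the drift from $dV_t$ cancels the second-order Taylor terms of the jumps. The remaining drift is at most $U_t\,d\Lambda_t$ in modulus, where
$$
\Lambda_t=C(L/\sigma)^3T^{-c}\operatorname{tr}\langle X\rangle_t\le L^CT^{-c/4}.
$$
Thus $Ue^{\Lambda}$ is a bounded submartingale and $Ue^{-\Lambda}$ is a bounded supermartingale. Hence $EU_T=(1+o(1))U_0$.

Finally, $V_0=V+2\sigma^2I$, and $V_T\preceq3\sigma^2I$ w.o.p. Both added Gaussian noises are therefore smaller than $1/(2L)$ w.o.p. Take $A=\{y:\max y\le x\pm1/(2L)\}$. ∎

### A.3 Proofs of Section 4

We use the cluster representation [16]. Let $N^\circ$ be the stationary process, generated by a Poisson process of clusters with intensity measure $\nu$. Then $N$ consists of the clusters born after time $0$. We need three standard facts.

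**[C1]** Cluster lengths and $N^\circ[0,1]$ have exponential moments. For $q\le3$, the $q$-tuples of distinct points lying in a common cluster have a density bounded by $Ce^{-c\,\mathrm{diameter}}$. Indeed, this density is a finite sum, over genealogical trees, of integrals of products of the resolvent kernel [11], and that kernel is $O(e^{-ct})$. Consequently, w.o.p. $N=N^\circ$ on $[L^2,T]$, and counts in unit intervals and intensities are $\prec1$.

**[C2]** For $|n|\le T$, let $Y_n$ be a functional of $N^\circ$ on $[n-R,n+R]$, where $1\le R\le T$. If $Y_n\prec b_n$ and $EY_n^2\le T^C$, then
$$
\sum_n(Y_n-EY_n)\prec1+\Big(R\sum_nb_n^2\Big)^{1/2}.
$$
To see this, truncate $Y_n$ at $L^Cb_n$ and delete the clusters longer than $L^2$, in the spirit of [21]. The means change negligibly, and the sequence becomes $(2R+L^2)$-dependent. Then apply Hoeffding's inequality on residue classes. In particular,
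$$
N^{\circ j}[s,t]-m_j(t-s)\prec1+\sqrt{t-s}. \tag{A.1}
$$

**[C3]** If $H$ is predictable, $\sup|H|\prec h$ and $\int_0^TH^2dt\prec v$, then $\int_0^TH\,dM^i\prec h+\sqrt v$. This is Bernstein's inequality for martingales, see [22]. In particular, the number of events that have a predecessor within distance $x$ is $\prec1+Tx$.

The bounds below are uniform in their parameters. This follows from a union bound over a net, because the parameters range over boxes of polynomial size and the quantities are w.o.p. piecewise Lipschitz with polynomial constants.

#### Normalized scores

Fix $\epsilon\in(0,1/20)$, and let $D=\lceil T^{2\epsilon}\rceil$. We use a delay $\delta\in\{0,D/T\}$, which is zero for the upper bound and $D/T$ for the lower bound. Fix a row $i$ and often omit it. Write $\operatorname{av}$ for the time average over $[0,T]$.

For $0\le\beta\le T^{1-\epsilon}$, put $\hat\beta=\beta\vee T^{-1}$ and
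$$
s(\beta)=\hat\beta^{-1/2}\vee\hat\beta^{-3/2}T^{-1/2},\qquad \tau_\beta(t)=\int_0^te^{-\beta u}du,\qquad e_\beta=\frac{\tau_\beta-\operatorname{av}\tau_\beta}{s(\beta)},
$$
$$
f^j_\beta(t)=\frac{\mathcal E^j_{t-\delta}(\beta)-m_j\operatorname{av}\tau_\beta}{s(\beta)} .
$$
The function $e_\beta$ is increasing and has average zero. Direct integration gives
$$
\sup|e_\beta|\le(\hat\beta T)^{1/2}\wedge T^{1/4},\qquad \operatorname{av}|e_\beta|\le2(\hat\beta T)^{-1/2}. \tag{A.2}
$$
We compare $f^j_\beta$ with
$$
f^{\circ j}_\beta=r(\beta)\,\xi^j[g_\beta]+m_je_\beta,\qquad \xi^j_t[g]=\int_{(-\infty,t)}g(t-s)\{N^{\circ j}(ds)-m_jds\},
$$
where $g_\beta(u)=\sqrt\beta\,e^{-\beta(u-\delta)}1_{\{u>\delta\}}$ and $r(\beta)=(1\wedge\beta\sqrt T)1_{\{\beta\ge T^{-3/4}\}}$.

Let $w=1/\lambda^i$ and $\dot\lambda=\partial_\theta\lambda^i(\theta^*)$, with stationary versions $w^\circ$ and $\dot\lambda^\circ$. Define
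$$
\langle f,g\rangle=\operatorname{av}E[fgw^\circ],\qquad\omega=Ew^\circ_0,\qquad\Gamma=\langle\dot\lambda^\circ,\dot\lambda^{\circ\top}\rangle .
$$
The matrix $\Gamma$ is positive definite. Indeed, if $v\cdot\dot\lambda^\circ\equiv0$, the jumps of this process show that the $\alpha$-coordinates of $v$ vanish. The jumps of its time derivative do the same for the $\beta$-coordinates, and then $v=0$.

Put $f^\perp=f-\langle f^\circ,\dot\lambda^\circ\rangle^\top\Gamma^{-1}\dot\lambda$. Let $f^{\circ\perp}$ be the same expression with $f^\circ$ and $\dot\lambda^\circ$ in place of $f$ and $\dot\lambda$.

**Lemma A.1.** If $f,g$ are among the $f^j_\beta$ and the components of $\dot\lambda$, then
$$
\sup|f|\prec T^{(1-\epsilon)/2},\qquad\operatorname{av}f^2\prec1,\qquad\operatorname{av}(fgw)=\langle f^\circ,g^\circ\rangle+O_\prec(T^{-1/8}).
$$
The first two bounds also hold for $(\beta+T^{-1})\partial_\beta f^j_\beta$.

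*Proof.* Put $\tilde{\mathcal E}_t=\mathcal E^j_t(\beta)-m_j\tau_\beta(t_+)$. Then
$$
f^j_\beta(t)=\tilde{\mathcal E}_{t-\delta}/s(\beta)+m_je_\beta(t)+O(\sqrt\delta).
$$
Let $Y$ be $\hat\beta^{1/2}\tilde{\mathcal E}$, or $\xi^j[g_\beta]$ with $\beta\ge T^{-3/4}$. For $\beta\le1$, integration by parts and (A.1) give $Y\prec1$. For $\beta>1$, we use the bound on counts in unit intervals. In both cases,
$$
\sup|Y|\prec1+\sqrt\beta,\qquad\int_n^{n+1}Y_t^2dt\prec1. \tag{A.3}
$$
With (A.2), this proves the first two bounds.

The derivative has kernel $-(\beta+T^{-1})ue^{-\beta u}$. On $[0,T]$, this kernel and its $u$-derivative are $O(e^{-\beta u/2})$ and $O(\hat\beta e^{-\beta u/2})$. Also $(\beta+T^{-1})|s'|\le3s$. So the same proof applies to it.

Next, $\operatorname{av}(f-f^\circ)^2\prec T^{-1/2}$. If $\beta<T^{-3/4}$, this holds because $\tilde{\mathcal E}/s\prec\hat\beta\sqrt T\le T^{-1/4}$. Otherwise $1/s=r\sqrt\beta$, and $\sqrt\beta\,\tilde{\mathcal E}_{t-\delta}-\xi^j_t[g_\beta]$ is a multiple of $e^{-\beta t}$ after time $L^2+1$. By (A.3), its squared integral is $\prec1+1/\beta$, and $r^2(1+1/\beta)\le2\sqrt T$. The claim for $\dot\lambda$ is immediate.

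We may also replace $w$ by $w^\circ$. Their difference is negligible after time $L^3$, and $\int_0^{L^3}(f^\circ)^2dt\prec\sqrt T$.

It remains to apply [C2] to the integrals of $f^\circ g^\circ w^\circ$ over unit intervals, after cutting the exponential kernels where they are negligible. For terms with at most one factor $e_\beta$, take $R=L^2T^{3/4}$ and $\sum b_n^2=O(T)$. For terms with two such factors, take $R=L^2$ and $\sum b_n^2=O(T^{3/2})$. Both fluctuations are $\prec T^{7/8}$. ∎

**Lemma A.2.** W.o.p., $\bar\theta$ exists and is unique, and $\bar\theta-\theta^*\prec T^{-1/2}$. Uniformly over admissible $\phi$,
$$
T^{-1/2}S_\phi[f^j_\beta]=X^{ij}(\beta)+O_\prec(T^{-1/10}),\qquad X^{ij}(\beta)=T^{-1/2}\int_0^T(f^j_\beta)^\perp w\,dM^i .
$$
Moreover, $X^{ij}$ is Lipschitz in $\log(\beta+T^{-1})$ with a constant $\prec1$.

*Proof.* By [C3] and Lemma A.1, the gradient of $l^i_T$ at $\theta^*$ is $\int\dot\lambda w\,dM^i\prec\sqrt T$, and the Hessian is $-T\Gamma+O_\prec(T^{7/8})$. The third derivatives are $\prec T$ near $\theta^*$. Thus $l^i_T$ is strictly concave on the ball of radius $T^{-1/10}$, and it has a critical point there with
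$$
\bar\theta-\theta^*=(T\Gamma)^{-1}\int\dot\lambda w\,dM^i+O_\prec(T^{-5/8}).
$$
For $f=f^j_\beta$, the same tools give $\int|f|\,dN^i\prec T$ and $\int f\dot\lambda w^2dN^i=T\langle f^\circ,\dot\lambda^\circ\rangle+O_\prec(T^{7/8})$. Expanding $1/\bar\lambda$, we get
$$
S_\phi[f]=\int fw\,dM^i-(\bar\theta-\theta^*)\cdot\int f\dot\lambda w^2\,dN^i+O_\prec(T^{2/5}).
$$
This proves the expansion. The Lipschitz bound is [C3] applied to the derivative. ∎

#### The global maximizer

*Proof of Proposition 4.3.* Let $\vartheta$ maximize $l^i_T$. We first localize the edges that are present.

By (2.1), w.o.p. $\mu\le C$ and $\alpha_j\le CT(1+\beta_j)$. Fix $A>0$. By [C1], all gaps between events exceed $T^{-A-1}$ outside an event of probability $O(T^{-A})$. Obtain $\vartheta'$ by deleting the terms with $\beta_j>T^{A+2}$. This lowers the intensity, and by at most $e^{-T/2}$ at event times. Now $\vartheta'$ lies in a box of polynomial size.

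We use the Hellinger argument of [22]. Put $\lambda'=(\lambda(\vartheta')+\lambda)/2$. By concavity in the intensity, the log-likelihood of $\lambda'$ is at least that of $\lambda$ minus $1$. Since $x-1-\log x\ge(\sqrt x-1)^2$, [C3] yields
$$
\int_0^T(\sqrt{\lambda'}-\sqrt\lambda)^2dt\le1+\int_0^T\log(\lambda'/\lambda)\,dM^i\prec\sqrt T.
$$
By (2.1) and the Cauchy–Schwarz inequality, $Y=\lambda(\vartheta')-\lambda$ satisfies $\int_0^T|Y|\,dt\prec T^{3/4}$.

Let $k\notin K_i$. By [C2], w.o.p. there are at least $cT$ events $s\in[2,T-2]$ of type $k$ with no other event within distance $2$. On $(s-1,s+1)$,
$$
Y_t=F(t)+1_{\{t>s\}}\psi(t-s),\qquad\psi(u)=\alpha'_ke^{-\beta'_ku}-\alpha^*_ke^{-\beta^*_ku},
$$
where $F$ is a linear combination of $n=2d+1$ non-increasing exponentials. Such an $F$ satisfies a recurrence $F(t+1)=\sum_{q<n}c_qF(t+q/n)$ with $|c_q|\le2^n$, because the characteristic roots lie in $(0,1]$. Integrating the recurrence gives $\int_s^{s+1/n}|F|\le2^n\int_{s-1}^s|F|$. Hence
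$$
\int_0^{1/n}|\psi|\le2^n\int_{s-1}^{s+1}|Y|.
$$
Summing over $s$ gives $\int_0^{1/n}|\psi|\prec T^{-1/4}$.

The integrals of $\alpha e^{-\beta u}$ over the two halves of $[0,1/n]$ determine $(\alpha,\beta)$, with a smooth inverse near the true value. So the $k$-th term was not deleted. As $A$ is arbitrary, w.o.p.
$$
\Delta:=\big|(\alpha_k-\bar\alpha_k,\beta_k-\bar\beta_k)_{k\notin K_i}\big|\le T^{-2/9}.
$$
This proves the last assertion of the proposition.

Now put
$$
y=\sum_{k\notin K_i}\{\alpha_k\mathcal E^k(\beta_k)-\bar\alpha_k\mathcal E^k(\bar\beta_k)\}-y_0,
$$
with the constant $y_0$ chosen so that $\int y\,dN^i/\bar\lambda=0$. Then $\sup|y|\prec\Delta$, so $\phi=T^{-2/5}y$ is admissible. Also $y=v\cdot\dot\lambda+O_\prec(\Delta T^{-2/9})$ with $|v|\ge\Delta$. Since $\Gamma$ is positive definite and $1/\bar\lambda\ge cw^2$, we get $\int y^2dN^i/\bar\lambda\ge cT\Delta^2$.

By the likelihood equations, $\beta\mapsto S_0[\mathcal E^k(\beta)]$ and its derivative vanish at $\bar\beta_k$. Its second derivative is $\prec\sqrt T$ nearby. Therefore $S_0[y]\prec\sqrt T\Delta^2$.

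For $|\phi|\le1/2$, we have $\log x\le(1-\phi)(x-1)+\phi^2$. Using $S_\phi[1]=0$ and $\int\phi^2dN^i\prec T^{1/5}\Delta^2$, we obtain
$$
0\le l^i_T(\vartheta)-l^i_T(\bar\theta)\le S_\phi[\lambda(\vartheta)-\bar\lambda]+\int\phi^2dN^i\le-cT^{3/5}\Delta^2+\sum_{j\in K_i}\alpha_jS_\phi[\mathcal E^j(\beta_j)].
$$
Under the hypothesis of (ii), this forces $\alpha_j=0$ for all $j\in K_i$. On $\mathcal R^i_T$, it forces $\Delta=0$, and then $\mu=\bar\mu$ by strict concavity. So $\bar\theta$ is a global maximizer, and its one-sided derivatives give (i). ∎

#### The Gaussian problem

For $x=(j,\beta)$ with $j\in K_i$, write $f_x=f^j_\beta$ and $u_x=\log\hat\beta$. We call $n_x=\lfloor u_x\rfloor$ the cell of $x$. Put
$$
V_{xy}=\langle f^{\circ\perp}_x,f^{\circ\perp}_y\rangle,\qquad\varrho=\varrho(\beta,\gamma)=\frac{\sqrt{\beta\gamma}}{\beta+\gamma}=\frac12\operatorname{sech}\frac{\log(\beta/\gamma)}2 .
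$$
For $q=1,2$, let $J_q$ be the set of $x$ for which $u_x$ is within $q\sqrt L$ of $\{-L,-L/2,0\}$.

**Lemma A.3.**

(i) $|V_{xy}|\le Ce^{-|u_x-u_y|/2}$.

(ii) Let $x=(j,\beta)$ and $y=(k,\gamma)$ lie outside $J_1$. There are constants $v_j>0$ such that, up to an error $O(e^{-c\sqrt L})$,
$$
V_{xy}=\begin{cases}\omega m_jm_k\,\varrho,&u_x,u_y\in(-L,-L/2),\\ \omega\Sigma_{jk}\,\varrho,&u_x,u_y\in(-L/2,0),\\ v_j1_{\{j=k\}}\,\varrho,&u_x,u_y>0,\\0,&\text{otherwise.}\end{cases}
$$

(iii) For finitely supported weights $p_x\ge0$,
$$
\sum_{x,y}p_xp_yV_{xy}\ge c\sum_n\Big(\sum_{n_x=n}p_x\Big)^2 .
$$

*Proof.* Since $\operatorname{av}e_\beta=0$, the function $e_\beta$ is orthogonal to every stationary process. Thus
$$
\langle f^\circ_x,f^\circ_y\rangle=r(\beta)r(\gamma)E\big[w^\circ_0\xi^j_0[g_\beta]\xi^k_0[g_\gamma]\big]+m_jm_k\operatorname{av}(e_\beta e_\gamma). \tag{A.4}
$$

We first compute the expectation. Let $F=w_0^\circ$. Let $z(\mathsf c)$ be the contribution of a cluster $\mathsf c$ to $\lambda^{\circ i}_0$, and let $\nabla_{\mathsf c}$ be the increment caused by adding it. As $\lambda^{\circ i}\ge\mu_i^*$,
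$$
|\nabla_{\mathsf c}F|\le Cz(\mathsf c),\qquad|\nabla_{\mathsf c}\nabla_{\mathsf c'}F|\le Cz(\mathsf c)z(\mathsf c').
$$
For compensated Poisson integrals $I(\cdot)$ over clusters, the Mecke formula gives $E[FI(g)]=\int g\,E[\nabla F]\,d\nu$ and
$$
E[FI(g)I(h)]=\int gh\,E[F+\nabla F]\,d\nu+\iint g(\mathsf c)h(\mathsf c')E[\nabla_{\mathsf c}\nabla_{\mathsf c'}F]\,d\nu\,d\nu .
$$
Write $[g]=\int_0^\infty|g(u)|e^{-cu}du$ with $c$ small. In the first integral, separate equal and distinct points of the cluster. Then [C1] gives $E[w^\circ_0\xi^j_0[g]]=O([g])$ and
$$
E\big[w^\circ_0\xi^j_0[g]\xi^k_0[h]\big]=1_{\{j=k\}}\int g(u)h(u)v_j(u)\,du+\omega\iint g(u)h(u')c_{jk}(u-u')\,du\,du'+O([g][h]). \tag{A.5}
$$
Here $c_{jk}(u)=O(e^{-c|u|})$ is the covariance density, and $m_j1_{\{j=k\}}+\int c_{jk}=\Sigma_{jk}$ by [15].

The diagonal weight is $v_j(u)=m_jE[(\lambda^{\circ i}_0+z_u)^{-1}]$. The independent variable $z_u$ is the contribution, at time $u$, of the cluster of a typical type-$j$ point placed at time $0$. By [C1], $Ez_u\le Ce^{-cu}$ and $E|z_u-z_{0+}|\le Cu$. Hence, with $v_j=v_j(0+)>0$,
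$$
v_j(u)=\omega m_j+O(e^{-cu}),\qquad v_j(u)=v_j+O(u).
$$

We have $[g_\beta]\le Ce^{-|\log\beta|/2}$ and $\|g_\beta\|_1=\beta^{-1/2}$. Also $\int g_\beta(u)g_\gamma(u+t)\,du=\varrho e^{-\gamma t}$ for $t\ge0$. Therefore (A.5), with $g=g_\beta$ and $h=g_\gamma$, is always $O(\varrho)$. More precisely, it equals

- $\omega\Sigma_{jk}\varrho+O(\beta+\gamma)$ for $\beta,\gamma\le1$;
- $v_j1_{\{j=k\}}\varrho+O(\delta+(\beta\gamma)^{-1/2})$ for $\beta,\gamma\ge1$.

Each component of $\dot\lambda^\circ$ is a constant plus some $\xi^k[h]$ with $h(u)=O(e^{-cu})$. So $\langle f^\circ_x,\dot\lambda^\circ\rangle=O(e^{-|u_x|/2})$, and the projection changes (A.4) by $O(e^{-(|u_x|+|u_y|)/2})$. By (A.2), $|\operatorname{av}(e_\beta e_\gamma)|\le2e^{-|u_x-u_y|/2}$. This proves (i).

In the first range of (ii), we have $r\le e^{-\sqrt L}$ and
$$
\operatorname{av}(e_\beta e_\gamma)=\varrho\,(1-e^{-(\beta+\gamma)T})+O\big((\beta\gamma)^{-1/2}T^{-1}\big).
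$$
In the other two ranges, $r=1$ and $\operatorname{av}e_\beta^2\le(\beta^2T)^{-1}$. Indices in different ranges are covered by (i). This proves (ii).

For (iii), consider the one-point clusters whose type lies in $K_i$. They form independent Poisson processes of positive rates, and they enter neither $w^\circ$ nor $\dot\lambda^\circ$. Taking the conditional variance given all other clusters, we get
$$
\sum p_xp_yV_{xy}\ge c\sum_j\Big\|\sum_\beta p_{(j,\beta)}r(\beta)g_\beta\Big\|_2^2+\omega\operatorname{av}\Big(\sum_{j,\beta}p_{(j,\beta)}m_je_\beta\Big)^2 .
$$
All terms in the expansion of the right side are non-negative, because $g_\beta\ge0$ and the $e_\beta$ are increasing and centered. It therefore suffices to show that $r(\beta)r(\gamma)\varrho+\operatorname{av}(e_\beta e_\gamma)\ge c$ within a cell.

This is clear if $\beta,\gamma\ge T^{-1/2}$. Otherwise, let $t_0=1/(\hat\beta\vee\hat\gamma)$, so that $s(\beta)s(\gamma)\asymp t_0^3/T$. We have
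$$
\operatorname{av}(e_\beta e_\gamma)=\frac1{2T^2}\iint(e_\beta(t')-e_\beta(t))(e_\gamma(t')-e_\gamma(t))\,dt\,dt',
$$
and the region $t\le t_0/4$, $t'\ge t_0/2$ contributes at least $c$. ∎

Choose a grid in $B_T\cap[0,T^{1-\epsilon}]$ with mesh $L^{-C_0}$ in $\log(\beta+T^{-1})$. Take $C_0\ge3$ so large that w.o.p. each $X^{ij}$ oscillates by at most $L^{-2}$ between neighboring points. Let $G^i$ be the centered Gaussian vector with covariance $V$, indexed by $K_i$ times this grid. Put $\kappa_i'=\kappa_i(a,b\wedge(1-\epsilon))$.

**Lemma A.4.** If $\eta_T=O(1/L)$, then $P[\max G^i\le\eta_T]=T^{-\kappa'_i+o(1)}$.

*Proof.* Write $G=G^i$. By Lemma A.3 (ii) and [G3], outside $J_1$ we can couple $G$ within $1/L$ to three independent processes of the form $Z^R$. Their exponents are $3/16$, $\chi(\Sigma_{K_i})$ and $3k_i/16$. Their derivatives are at most $L$ w.o.p., so passing from the grid to intervals changes the level by $o(1)$. Up to $O(\sqrt L)$, the lengths of these intervals are
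$$
(a\wedge1-\tfrac12)_+L,\qquad(a\wedge\tfrac12)L,\qquad(b\wedge(1-\epsilon))L.
$$
Proposition 2.2 gives, for every level $\eta=O(1/L)$,
$$
P\Big[\max_{x\notin J_q}G_x\le\eta\Big]=T^{-\kappa_i'+o(1)},\qquad q=1,2. \tag{A.6}
$$
This proves the upper bound.

For the lower bound, let $W_n$ be the maximum of $|G_x|$ over the part of cell $n$ inside $J_1$, and let $W^2=\sum W_n^2$. There are $O(\sqrt L)$ such cells, so $EW^2=O(\sqrt L\log L)$. By Lemma A.3 (i) and [G3], the restrictions of $G$ to $J_1$ and to $J_2^c$ are within $1/L$ of independent copies. For fixed $\zeta>0$, [G2] and (A.6) then give
$$
P\Big[\max_{J_1^c}G\le0,\ W>\zeta\sqrt L\Big]\le T^{-\kappa'_i-c\zeta^2+o(1)} .
$$
Comparing with (A.6) for $q=1$, we may impose $W\le\zeta\sqrt L$ at no cost in the exponent.

The vector $(\lceil W_n\rceil)$ then has $T^{o(1)}$ possible values. Hence there is a deterministic $y\ge0$ with $|y|\le2\zeta\sqrt L$ such that
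$$
P[G_x\le y_{n_x}\text{ for all }x]\ge T^{-\kappa_i'+o(1)}.
$$
Put $y'_n=y_n+|\eta_T|$ on all the $O(L)$ cells. Let $Y$ range over the span of $G$, and $p$ over probability vectors. The minimax theorem and Lemma A.3 (iii) give, for $C$ large,
$$
\max_{\|Y\|_2\le C|y'|}\min_x\{\operatorname{Cov}(G_x,Y)-y'_{n_x}\}=\min_p\Big\{C|y'|\sqrt{p^\top Vp}-\sum_xp_xy'_{n_x}\Big\}\ge0 .
$$
By [G1], lowering all levels to $-|\eta_T|$ increases $\sqrt{-\log P}$ by at most $C\zeta\sqrt L$. Let $\zeta\downarrow0$. ∎

#### Nearly simultaneous events

For $\beta$ of order $T$, the score is not approximately Gaussian. We control this range by a change of measure that acts only just after events. Let $\delta=D/T$, and let $\mathcal C$ be the predictable set of times $t$ such that $[t-\delta,t)$ contains an event.

**Lemma A.5.** There is a probability measure $\tilde P\le CD^{d^2}P$ with the following properties.

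(i) Under $\tilde P$, the process $\int1_{\mathcal C^c}dN^i$ still has intensity $1_{\mathcal C^c}\lambda^i$.

(ii) With overwhelming $\tilde P$-probability, for all $i$, $j\in K_i$, $\beta\ge0$ and admissible $\phi$,
$$
S^i_\phi\big[\mathcal E^j(\beta)-e^{-\beta\delta}\mathcal E^j_{\cdot-\delta}(\beta)\big]\le-\frac{m_jT}{2D}\,\tau_\beta(\delta).
$$

*Proof.* Compute $\lambda^i_s$ from the events in $[s-L^2,s)$ only, take the reciprocal, and round it up to a multiple of $T^{-1/4}$. Call the result $\hat w^i_s$. It takes $O(T^{1/4})$ values $z$, and w.o.p. $w^i_s\le\hat w^i_s\le w^i_s+2T^{-1/4}$.

For $j\in K_i$ and $1\le q\le D$, let $n^{ijqz}$ count the type-$i$ events $t$ with the following property: $[t-\delta,t)$ contains exactly one event $s$, this event has type $j$, $\lceil T(t-s)\rceil=q$, and $\hat w^i_s=z$. Let $n^*$ count all events $t$ with at least two events in $[t-\delta,t)$. These counters have no common jumps. Write $n_t$ for their vector and $A_t$ for its compensator.

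We bound $A_T$ deterministically. By [C3], $A^*_T\prec T\delta^2$, so w.o.p. $A^*_T<\Lambda^*:=1$. A type-$j$ event does not raise $\lambda^i$, and $\lambda^i$ is non-increasing between events. Hence
$$
A^{ijqz}_T\le\frac1T\int_0^T\lambda^i_s1_{\{\hat w^i_s=z\}}\,dN^j_s .
$$
By [C2], the right side is within $O_\prec(T^{-1/2})$ of its stationary mean. Let $\Lambda^{ijqz}$ be this mean plus $T^{-2/5}$; it does not depend on $q$. Then $A_T<\Lambda$ coordinatewise w.o.p. Summing over $z$ and using $\lambda^iw^i=1$, we get
$$
\sum_z\Lambda^{ijqz}=O(1),\qquad m'_{ij}:=\sum_zz\Lambda^{ijqz}=m_j+O(T^{-1/8}).
$$

Let $\mathcal H$ be the decreasing set of count vectors defined by $n^*=0$ and
$$
\sum_{q'\le q}\sum_zz\,n^{ijq'z}\le(q-3)_+\,m'_{ij}\qquad\text{for all }i,\ j\in K_i,\ q\le D .
$$
Put $\Psi(n,\Lambda)=P[n+\mathrm{Poi}(\Lambda)\in\mathcal H]$, where $\mathrm{Poi}(\Lambda)$ has independent Poisson coordinates.

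We claim that $\Psi(0,\Lambda)\ge cD^{-d^2}$. For fixed $(i,j)$, the sums over $z$ are i.i.d. in $q$. They have mean $m'_{ij}$, bounded third moments, and variance bounded below. The first three vanish with probability at least $c$. The remaining ones, after centering, have a non-positive total with probability tending to $1/2$. In that case, some cyclic rotation of them has only non-positive partial sums. This gives probability at least $c/D$ for each pair $(i,j)$, and different pairs are independent.

Let $U_t=\Psi(n_t,\Lambda-A_t)$, stopped when a coordinate of $A$ reaches that of $\Lambda$. The derivative of $\Psi$ in a coordinate of $\Lambda$ equals its forward difference in the same coordinate of $n$. So $U$ is a bounded martingale. Define $d\tilde P=(U_T/U_0)\,dP$. The bound on $\tilde P$ follows, and negligible events remain negligible. Since $U$ has finite variation and jumps only in $\mathcal C$, Girsanov's theorem gives (i).

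Under $\tilde P$, we have $U_T>0$, so $n_T\in\mathcal H$ w.o.p. For $x\le\delta$, let $F(x)$ be the sum of $1/\bar\lambda^i_t$ over pairs of a type-$j$ event $s$ and a type-$i$ event $t$ with $0<t-s\le x$. Since $n_T^*=0$, each pair is recorded by one counter. Also $1/\bar\lambda^i_t\le\hat w^i_s(1+O_\prec(T^{-1/2}))$. As $D=o(T^{1/8})$,
$$
F(x)\le(Tx-2)_+\,m_j(1+CT^{-1/8})\le(1-1/D)\,m_jTx .
$$
After integration by parts, the left side of (ii) is at most
$$
\big\{(1+T^{-3/5})(1-1/D)m_jT-N^j_{T-\delta}\big\}\tau_\beta(\delta).
$$
Now (ii) follows from (A.1). ∎

#### Conclusion

*Proof of Theorem 4.1.* Rows with $K_i=\emptyset$ are correct w.o.p. by Proposition 4.3, so we discard them.

For the upper bound, take $\delta=0$. By Proposition 4.3 (i) and Lemma A.2, correct selection implies w.o.p. that $X^{ij}\le1/L$ on the grid, for all $i\in\mathcal I$ and $j\in K_i$. Lemma A.1 verifies the hypotheses of Theorem 3.1 for this vector. Its bracket is block diagonal in $i$, so the vectors $G^i$ are independent. By Lemma A.4,
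$$
P\Big[\bigcap_{i\in\mathcal I}\mathcal R^i_T\Big]\le T^{-\sum\kappa'_i+o(1)}.
$$

For the lower bound, take $\delta=D/T$. Let $X'$ be the vector $X$ with its integrals restricted to $\mathcal C^c$. We claim that
$$
\int_{\mathcal C}\big((f^j_\beta)^\perp\big)^2dt\prec T^{1/2+2\epsilon}. \tag{A.7}
$$
The measure of $\mathcal C$ is $\prec T^{2\epsilon}$. This handles the projection term. It also handles $\beta\le\sqrt T$, where $\sup|f^j_\beta|\prec T^{1/4}$.

For $\beta>\sqrt T$, we have $f^j_\beta(t)=O(1)$ unless $[t-\delta-L^2T^{-1/2},t-\delta)$ contains an event. If it does and $t\in\mathcal C$, then $t$ is within $\delta$ after an event that has a predecessor within distance $2L^2T^{-1/2}$. There are $\prec\sqrt T$ such events by [C3], and each contributes $\prec1$ by (A.3). This proves (A.7).

By (A.7) and [C3], $X-X'\prec T^{-\epsilon/2}$. The entries of $\langle X'\rangle_T$ are still within $O_\prec(T^{-1/8})$ of the Gaussian covariances. These bounds also hold under $\tilde P$. By Lemma A.5 (i), Theorem 3.1 applies to $X'$ under $\tilde P$, and Lemma A.4 gives
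$$
\tilde P[\max X'\le-1/L]\ge T^{-\sum\kappa_i'+o(1)}.
$$

On this event, outside a negligible set, we check the hypothesis of Proposition 4.3 (ii). For $\beta\in B_T$ with $\beta\le T^{1-\epsilon}$, Lemma A.2 gives
$$
S_\phi[\mathcal E^j_{\cdot-\delta}(\beta)]=s(\beta)S_\phi[f^j_\beta]<0.
$$
Together with Lemma A.5 (ii), this yields $S_\phi[\mathcal E^j(\beta)]<0$.

For $\beta>T^{1-\epsilon}$, we have $\beta\delta\ge T^\epsilon$. Then Lemma A.5 (ii) alone gives
$$
S_\phi[\mathcal E^j(\beta)]\le-\frac{cT}{D\beta}+CT^2e^{-\beta\delta}<0 .
$$
So all rows in $\mathcal I$ are correct. Returning to $P$, we obtain
$$
P\Big[\bigcap_{i\in\mathcal I}\mathcal R^i_T\Big]\ge T^{-\sum\kappa_i'-2\epsilon d^2+o(1)}.
$$
Letting $\epsilon\downarrow0$ in both bounds proves the main formula and (i). Statement (ii) follows from $\chi=3/16$ in dimension one and the last assertion of Proposition 4.3. ∎

### A.4 Proofs of Section 5

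*Proof of Proposition 5.1.* Here $\bar\lambda^i=N^i_T/T$, and the likelihood is concave in $(\mu,\alpha)$ for fixed $\beta$. Hence $\tilde\alpha=0$ if all scores $S^i_0[\mathcal E^j(\beta)]$ are negative, and only if all are non-positive.

Take $\delta=0$. As $w^i$ is constant, (A.4) gives $V_{xy}=1_{\{j=k\}}(\mu_j^*/\mu_i^*)\varrho+O(1/T)$ on the fixed interval. By Lemma A.2, Theorem 3.1 and [G3], the probability is asymptotically between the persistence probabilities of $d^2$ independent scalar processes at levels $\pm C/L$. By [G1], both tend to $p(\log(\beta_+/\beta_-))^{d^2}$. ∎

*Proof of Proposition 5.3.* The matrix $\Sigma$ is continuous in $t$ and tends to $\operatorname{diag}(\mu^*)$ as $t\downarrow0$. At criticality, the Perron–Frobenius theorem shows that a scalar multiple of $(I-t\Phi)^{-1}$ tends to a positive matrix of rank one. So all correlations of $\Sigma$ tend to $1$. Apply Proposition 2.2 (ii). ∎

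## References

[1] D. W. K. Andrews. Testing when a parameter is on the boundary of the maintained hypothesis. *Econometrica* 69, 2001.

[2] F. Aurzada and S. Dereich. Universality of the asymptotics of the one-sided exit problem for integrated processes. arXiv:1008.0485.

[3] A. Belloni and R. I. Oliveira. A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

[4] A. Bonnet, C. Dion-Blanc and M. Sadeler Perrin. Testing procedures based on maximum likelihood estimation for marked Hawkes processes. arXiv:2410.05008.

[5] M. D. Cattaneo, R. P. Masini and W. G. Underwood. Yurinskii's coupling for martingales. arXiv:2210.00362.

[6] S. Clinet and N. Yoshida. Statistical inference for ergodic point processes and application to limit order book. *Stochastic Process. Appl.* 127, 2017.

[7] S. Dachian and Yu. A. Kutoyants. Hypotheses testing: Poisson versus self-exciting. *Scand. J. Statist.* 33, 2006.

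[8] R. B. Davies. Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* 64, 1977.

[9] A. Dembo, B. Poonen, Q.-M. Shao and O. Zeitouni. Random polynomials having few or no real zeros. *J. Amer. Math. Soc.* 15, 2002.

[10] A. Dembo and S. Mukherjee. No zero-crossings for random polynomials and the heat equation. *Ann. Probab.* 43, 2015.

[11] S. Jovanović, J. Hertz and S. Rotter. Cumulants of Hawkes point processes. *Phys. Rev. E* 91, 2015.

[12] W. FitzGerald, R. Tribe and O. Zaboronski. Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems. *Ann. Probab.* 50, 2022. arXiv:2107.14504.

[13] M. Goda. Sparse estimation for generalized exponential marked Hawkes process. arXiv:2107.14004.

[14] J. A. Hartigan. A failure of likelihood asymptotics for normal mixtures. In *Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer*, 1985.

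[15] A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58, 1971.

[16] A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11, 1974.

[17] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 1983.

[18] A. Lotz. A sparsity test for multivariate Hawkes processes. arXiv:2405.08640.

[19] Y. Ogata. The asymptotic behaviour of maximum likelihood estimators for stationary point processes. *Ann. Inst. Statist. Math.* 30, 1978.

[20] M. Poplavskyi and G. Schehr. Exact persistence exponent for the 2d-diffusion equation and related Kac polynomials. *Phys. Rev. Lett.* 121, 2018.

[21] P. Reynaud-Bouret and E. Roy. Some non asymptotic tail estimates for Hawkes processes. *Bull. Belg. Math. Soc. Simon Stevin* 13, 2007.

[22] S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* 23, 1995.
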